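# Transitive graphs with a finite bubble are infinite dimensional in the broad sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostilli called a graph infinite dimensional in the broad sense when the overlap of two independent uniform self-avoiding paths from a common root has an exponential tail, uniformly in their lengths. His examples are built on trees, and he expected the property to fail on every hypercubic lattice. We prove that it holds on every infinite transitive graph on which the critical bubble diagram of the self-avoiding walk is finite, with a rate that depends only on the value of the bubble. This includes $\mathbb Z^D$ for $D\ge5$. The same argument shows that two independent loop-erased random walks have exponential intersection tails on every bounded degree graph whose Green function is uniformly square summable. For simple random walks on $\mathbb Z^D$, $D\geq 5$, the tails are only stretched exponential, so both results are effects of self-avoidance. The proof is an entropy argument which uses no geometry and does not need the bubble to be small.

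## 1. Introduction

In Ref. [1], Ostilli proposed a mapping between an Ising spin glass and a non random Ising model, and tied its validity to a property of the underlying graph. Draw two self-avoiding paths from a root, independently and uniformly among those of given lengths. The graph is *infinite dimensional in the broad sense* if the number of common bonds has an exponential tail, uniformly in the lengths. The examples in [1] are Bethe lattices, Husimi trees and similar structures. On hypercubic lattices the property is asserted to fail in every finite dimension, on the strength of a computation in dimension one.

In this paper we leave the mapping aside and ask which graphs have the property. We show that on a transitive graph it follows from the *bubble condition*, the classical criterion for mean-field behavior of the self-avoiding walk [2, 3]. In particular $\mathbb Z^5$ is infinite dimensional in the broad sense. The result is a case of a general bound for random self-avoiding paths, which needs no transitivity and also applies to the loop-erased random walk.

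Exponential intersection tails were studied before [1] by Benjamini, Pemantle and Peres [4], following an idea of Kesten used by Cox and Durrett [5]. There one is free to design the law of the paths, and the examples are oriented or are carried by a subtree. Here the law is prescribed, and the two paths may visit their common vertices in unrelated orders.

This is the source of the difficulty. The bubble bounds the mean overlap. For the $k$-th moment, the usual diagrammatic estimate discards the avoidance between different pieces of a path and loses a factor $k!$ from the relative orders. No estimate which discards that avoidance can succeed, since it would also apply to simple random walks. On $\mathbb Z^D$, $D\ge5$, two of these share $l$ vertices or more with probability $\exp(-l^{1-2/D+o(1)})$ [6, 7]. General bounds based on the two-point function are likewise stretched exponential [8]. The exponential moment of the overlap also arises as a second moment for the self-avoiding walk in a random medium [9, 10]. Chino and Sakai [10] bound such a moment assuming that two diagrams of the *disordered* model are finite. Our hypothesis concerns only the pure model.

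The proof runs as follows. We tilt the law of the two paths by their overlap and cut both at a sparse random set of common vertices. A spanning tree inequality shows that the pieces of one path are nearly independent, up to a bounded entropy per piece. If the overlap were large, however, each piece would meet many independent copies of the others. The pieces could then not avoid each other at a bounded entropy cost.

Three tools are borrowed. The first is the gluing argument of Bovier, Felder and Fröhlich [2]. The second is the use of Jensen's inequality with a log-concave generating polynomial, due to Anari, Oveis Gharan and Vinzant [11]. The third is the pinning lemma of Montanari [12] and of Raghavendra and Tan [13].

The models are defined in Sec. 2, and Secs. 3 and 4 give the results and some examples. The general bound is stated in Sec. 5, proved in Secs. 6 and 7, and applied to the two models in Sec. 8. Sec. 9 records a consequence for the spin glass, and Sec. 10 lists what remains open.

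## 2. Models

Let $\Gamma$ be an infinite, connected, locally finite simple graph with a root $o$. A *path* is a finite or infinite sequence of distinct vertices in which consecutive vertices are adjacent. A finite path $S$ has first vertex $S^-$, last vertex $S^+$ and $|S|\ge0$ bonds. The set of its other vertices is $S^\circ$. For a function $V$ on the vertices we write $V(S)=\sum_{u\in S}V(u)$, and similarly for sets. Norms and scalar products are those of $\ell^2$.

**Uniform paths.** Let $\Gamma$ be vertex-transitive, and let $c_l$ be the number of paths of length $l$ from $o$. Since $c_{l+l'}\le c_lc_{l'}$, the limit $1/z_c=\lim c_l^{1/l}$ exists and $c_lz_c^l\ge1$. The critical two-point function and the bubble are
$$
G(x,y)=\sum_{S:x\to y}z_c^{|S|},\qquad B=\sum_yG(o,y)^2. \tag{1}
$$

**Loop-erased paths.** Let $\Gamma$ have degrees $d_x\le\Delta$, with no assumption of symmetry. Let $X$ be the simple random walk, and let $g(x,y)$ be its expected number of visits to $y$ when started at $x$. Put
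$$
B_0=\sup_x\sum_yg(x,y)^2. \tag{2}
$$
If $B_0<\infty$ the walk is transient, and erasing its loops in chronological order gives an infinite path $\mathrm{LE}(X)$.

## 3. Infinite dimensionality

Let $p(l_1,l_2;l)$ be the probability that two independent uniform paths of lengths $l_1$ and $l_2$ share exactly $l$ bonds. As in the examples of [1], both paths start at the root. The graph is infinite dimensional in the broad sense if there are $a>0$ and $l_0$ such that, for all $l_1,l_2$,
$$
p(l_1,l_2;l)\le C_{l_1,l_2}e^{-al}\quad\text{for } l>l_0,\qquad C_{l_1,l_2}^{-1}=\sum_{j=0}^{\min\{l_1,l_2\}}e^{-aj}. \tag{3}
$$

We shall bound a larger quantity. For paths $\omega,\omega'$ from $o$, let $\mathcal O$ be the set of their common vertices other than $o$. Sending each common bond to its later endpoint along $\omega$ shows that there are at most $|\mathcal O|$ common bonds.

**Theorem 1.** *Let $\Gamma$ be transitive with $B<\infty$. There is $a>0$, depending only on $B$, such that two independent uniform paths from $o$, of arbitrary lengths, satisfy*
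$$
\mathsf E\,e^{a|\mathcal O|}\le e^2. \tag{4}
$$
*In particular, $\Gamma$ is infinite dimensional in the broad sense.*

The last assertion holds because (4) gives $p(l_1,l_2;l)\le e^{2-al}$. For large $l$ this is at most $(1-e^{-a/2})e^{-al/2}$, which gives (3) with $a/2$ in place of $a$.

**Theorem 2.** *Let $\Gamma$ have degrees at most $\Delta$, and let $B_0<\infty$. Two independent loop-erased random walks from $o$ satisfy (4), with $a>0$ depending only on $B_0$ and $\Delta$.*

## 4. Examples

### 4.1. Hypercubic lattices

Hara and Slade [14] proved that $B<\infty$ on $\mathbb Z^D$ for $D\ge5$, so these lattices satisfy (3).

Contrary to what is stated in [1], the limit $p(l)=\lim_{l_1,l_2\to\infty}p(l_1,l_2;l)$ also exists on these lattices, and it is a probability distribution. Indeed, the law of the first $n$ steps of a uniform path converges as its length grows [14]. Let $G_{>n}$ be the part of $G$ due to paths longer than $n$. By property (H4) below, the first $n$ steps of the two paths account for the whole overlap, except with probability at most $2M^2\sum_xG_{>n}(o,x)G(o,x)$. This bound is uniform in the lengths and tends to zero with $n$.

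For $D\le2$ the property does fail, as on any recurrent graph. A bounded mean overlap would give unit flows of bounded energy from $o$ to the complement of every finite set.

### 4.2. Products with a tree

Hutchcroft [15] proved that $B<\infty$ whenever $\Gamma$ has a transitive nonunimodular group of automorphisms. Hence the product of a regular tree of degree at least three with any transitive graph satisfies (3).

### 4.3. Loop-erased paths

On a transitive graph whose balls of radius $r$ have volume at least $cr^5$, the return probabilities are $O(t^{-5/2})$, and so $B_0<\infty$ (see [16], Sec. 5). Theorem 2 applies to all these graphs. On $\mathbb Z^D$, $D\ge5$, erasing the loops therefore turns the stretched exponential tail of [6, 7] into an exponential one.

## 5. The general bound

Let $w\ge0$ be a weight on the finite paths of $\Gamma$. Set
$$
G(x,y)=\sum_{S:x\to y}w(S),\qquad \mathcal BV(x)=\sum_yG(x,y)^2V(y).
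$$
Let $\omega$ be a random path from $o$, finite or infinite, with law $\mathsf P$. We make four hypotheses, with constants $B,M\ge1$.

**(H1)** The weight is invariant under reversal. If $S$ is cut at one of its vertices into $S_1$ and $S_2$, then $w(S)\le w(S_1)w(S_2)$.

**(H2)** For every $x$, $\ \sum_yG(x,y)^2\le B$.

**(H3)** For every $x$ and every bounded $V\ge0$ with $\mathcal BV\le2BV$,
$$
\sum_{S:\,S^-=x}w(S)\,e^{-V(S)}\,V(S^+)\le M.
$$

**(H4)** For every finite path $S$, $\ \mathsf P(\omega\text{ begins with }S)\le Mw(S)$.

Hypothesis (H3) plays the role of the fact that a Markov chain killed at rate $V$ dies at most once.

**Theorem 3.** *Assume (H1)–(H3). There is $a>0$, depending only on $B$ and $M$, such that (4) holds for any two independent random paths from $o$ whose laws satisfy (H4).*

Under the same hypotheses, a single path then obeys a Gaussian bound on the occupation of an arbitrary finite set $\Lambda\not\ni o$:
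$$
\mathsf P(|\omega\cap\Lambda|\ge t)\le\exp\Big(1-\frac{at^2}{2|\Lambda|}\Big),\qquad t\geq 0.
$$
To see this, condition two independent copies on the event in question. Their mean overlap is then at least $t^2/|\Lambda|$ by Cauchy–Schwarz, and the bound follows from (4) and Jensen's inequality.

## 6. Expansion in marked vertices

Write $e^a=1+\lambda$ with $0<\lambda\le1/16$, and put $q=\lambda/(1+\lambda)$. For a finite set $A\not\ni o$, let $f(A)=\mathsf P(A\subset\omega)$, and define $f'$ likewise for the second path. Then
$$
Z:=\mathsf E(1+\lambda)^{|\mathcal O|}=\sum_A\lambda^{|A|}f(A)f'(A).
$$
By Cauchy–Schwarz we may assume that the two laws coincide. Stopping the paths after $n$ steps preserves (H4). By monotone convergence we may therefore also assume that $\mathsf P$ has finite support.

Consider the probability measure
$$
\mathbb Q(\omega,\omega',A)=Z^{-1}\,\mathsf P(\omega)\,\mathsf P(\omega')\,\lambda^{|A|}\,\mathbf 1[A\subset\mathcal O],
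$$
with expectation $\mathbb E$. We call the points of $A$ *marks*. The measure has three properties.

**(Q1)** Given $(\omega,\omega')$, the points of $\mathcal O$ are marked independently with probability $q$.

**(Q2)** Given $A$, the paths are independent, each with law $\mathsf P(\,\cdot\mid A\subset\omega)$.

**(Q3)** We have $\mathbb Q(A\mid\omega')\le\lambda^{|A|}f(A)$, because the normalizing sum contains the term $f(\emptyset)=1$.

Let $m=\mathbb E|A|=q\,\mathbb E|\mathcal O|$. Since $Z^{-1}=\mathbb E(1+\lambda)^{-|\mathcal O|}$, Jensen's inequality gives $\log Z\le\lambda\mathbb E|\mathcal O|\le2m$. It is thus enough to show that $m<1$ when $\lambda$ is small in terms of $B$ and $M$. *From now on we assume $m\ge1$ and seek a contradiction.*

Let $\rho(u)=\mathbb Q(u\in\omega\mid A)$. By (Q2),
$$
\mathbb E\|\rho\|^2=1+\mathbb E|\mathcal O|\le 2m/q. \tag{5}
$$

For $y\in A$, the *strand* $S_y$ is the piece of $\omega$ that runs from the preceding point of $A\cup\{o\}$ to $y$. The part of $\omega$ after the last mark is ignored. The strands of $\omega'$ are defined in the same way. By self-avoidance, the sets $S_y^\circ$ are pairwise disjoint.

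Put $\mathbf S=(S_y)_{y\in A}$ and
$$
\nu(S)=\mathbb Q(S\text{ is a strand of }\omega\mid A).
$$
The restriction of $\nu$ to the paths ending at $y$ is the conditional law of $S_y$. We measure the dependence among the strands by their mean total correlation
$$
\mathcal C=\mathbb E\log\frac{\mathbb Q(\mathbf S\mid A)}{\prod_{y\in A}\nu(S_y)}\ \ge 0.
$$

## 7. Proof of the general bound

### 7.1. First step: a spanning tree inequality

**Lemma 1.** *For each $\omega'$, let $\phi$ be a positive, reversal invariant function of the paths with both ends on $\omega'$. Suppose that, for every $\omega'$ and every $x\in\omega'$,*
$$
\sum_{S:\,S^-=x,\ S^+\in\omega'\setminus\{x\}}\lambda\,w(S)\,\phi(S)\le L. \tag{6}
$$
*Then*
$$
\mathcal C+\mathbb E\sum_{y\in A}\log\phi(S_y)\le1+\log M+m\log(2eL).
$$

*Proof.* Given $A$, prescribing the strands amounts to prescribing an initial piece of $\omega$. Hence (H4), (H1) and (Q3) give
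$$
\mathbb Q(\mathbf S\mid A)\le\frac{M\prod_yw(S_y)}{f(A)}\le\frac{M\prod_y\lambda w(S_y)}{\mathbb Q(A\mid\omega')}. \tag{7}
$$

For symmetric conductances $c_{xy}\ge0$, let $\mathcal T_A(c)$ be the sum of $\prod_{\{x,y\}\in T}c_{xy}$ over the spanning trees $T$ of the complete graph on $A\cup\{o\}$. By the matrix-tree theorem, $\mathcal T_A(c)$ is the determinant of a positive semidefinite matrix which is linear in $c$. Therefore $\log\mathcal T_A$ is concave. It is also increasing.

We choose random conductances. If a strand $S$ of $\omega$ joins $x$ and $y$, in either direction, let $c_{xy}=\lambda w(S)\phi(S)/\nu(S)$. Otherwise let $c_{xy}=0$. The strands form one spanning tree, so
$$
\mathcal T_A(c)=\prod_y\frac{\lambda w(S_y)\phi(S_y)}{\nu(S_y)}.
$$
By (Q2),
$$
\mathbb E[c_{xy}\mid A,\omega']\le K_{xy}:=2\sum_{S:x\to y}\lambda w(S)\phi(S).
$$
The kernel $K$ is symmetric and depends on $\omega'$ but not on $A$. From (7) and Jensen's inequality given $(A,\omega')$,
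$$
\mathcal C+\mathbb E\sum_y\log\phi(S_y)\le\log M+\mathbb E\log\frac{\mathcal T_A(K)}{\mathbb Q(A\mid\omega')}. \tag{8}
$$

Fix $\omega'$ and put $s=1/(2eL)$. Consider trees whose vertices lie on $\omega'$, with edge weights $sK_{xy}$. Let $t_h(x)$ be the total weight of those rooted at $x$ with depth at most $h$. Then $t_0=1$. If $t_h\le e$, then (6) gives
$$
t_{h+1}(x)\le\prod_{y\in\omega'\setminus\{x\}}(1+sK_{xy}\,e)\le\exp(2Lse)=e.
$$
Consequently $\sum_{A\subset\omega'\setminus\{o\}}s^{|A|}\mathcal T_A(K)\le e$. A second use of Jensen's inequality gives
$$
\mathbb E\log\frac{s^{|A|}\mathcal T_A(K)}{\mathbb Q(A\mid\omega')}\le1.
$$
Together with (8), this proves the lemma. ∎

### 7.2. Second step: the strands are nearly independent and rarely parallel

Let $N_2$ be the number of unordered pairs of marks that are joined both by a strand of $\omega$ and by a strand of $\omega'$. Define
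$$
L=(1+3B)M+2,\qquad C_1=17+\log(2eLM).
$$

**Lemma 2.** *We have $\mathcal C\le C_1m$ and $\mathbb EN_2\le4C_1m/\log(1/\lambda)$.*

*Proof.* Following the iteration of Rubio de Francia, set
$$
V=\lambda\sum_{j\ge0}(2B)^{-j}\mathcal B^j\mathbf 1_{\omega'}.
$$
By (H2), $\lambda\mathbf 1_{\omega'}\le V\le2\lambda$ and $\mathcal BV\le2BV$. Thus (H3) applies to $V$.

Since $G$ is symmetric, $\mathcal B$ has norm at most $B$ on $\ell^2$. Each vertex lies on at most two strands of $\omega$. Hence (Q2) and (5) give
$$
\mathbb E\sum_yV(S_y)\le2\,\mathbb EV(\omega)=2\lambda\sum_{j\ge0}(2B)^{-j}\,\mathbb E\langle\rho,\mathcal B^j\rho\rangle\le4\lambda\,\mathbb E\|\rho\|^2\le16m. \tag{9}
$$

Put $\theta=\lambda^{-1/2}$ and
$$
\Theta(S)=\sum_{v\in S}\big[G(S^-,v)+G(v,S^+)\big].
$$
Write $\omega'[x,y]$ for the piece of $\omega'$ between $x$ and $y$. We apply Lemma 1 to
$$
\phi(S)=e^{-V(S)}\Big(1+\Theta(S)+\theta\,\mathbf 1\big[\Theta(\omega'[S^-,S^+])\le\theta\big]\Big).
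$$
There are four contributions to the sum in (6).

- The term $1$ contributes at most $M$, by (H3).

- For the terms $G(S^-,v)$, cut $S$ at $v$ into $S_1$ and $S_2$, and keep only the factor $e^{-V(S_2)}$. By (H1)–(H3), the contribution is at most $\sum_vG(x,v)^2M\le BM$.

- For the terms $G(v,S^+)$, cut in the same way and keep only $e^{-V(S_1)}$. Summing over $S_2$ bounds the contribution by
$$
\sum_{S_1^-=x}w(S_1)\,e^{-V(S_1)}\,\mathcal BV(S_1^+)\le2BM.
$$

- The last term contributes at most $\lambda\theta\sum_yG(x,y)$, where $y$ runs over the points of $\omega'\setminus\{x\}$ with $\Theta(\omega'[x,y])\le\theta$. On either side of $x$ along $\omega'$, let $y_*$ be the farthest such point. All the others on that side lie on $\omega'[x,y_*]$, so the sum over that side is at most $\Theta(\omega'[x,y_*])\le\theta$. The contribution is at most $2\lambda\theta^2=2$.

So (6) holds with the stated $L$.

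Let $N$ be the number of strands $S$ of $\omega$ for which $\Theta(S)>\theta$ or $\Theta(\omega'[S^-,S^+])\le\theta$. The bracket in $\phi$ is at least $\theta$ for these strands, and at least $1$ for the others. Lemma 1, the bound (9) and $m\ge1$ give
$$
\mathcal C+(\log\theta)\,\mathbb EN\le C_1m.
$$

Finally, suppose that a strand $S$ of $\omega$ and a strand $S'$ of $\omega'$ join the same two marks. If $\Theta(S')\le\theta$, then $S$ is counted by $N$. Otherwise $S'$ is counted by the variable $N'$ obtained by exchanging the two paths. Therefore $\mathbb EN_2\le2\,\mathbb EN$. ∎

### 7.3. Third step: intersections of independent strands

Let $W(S,S')=|S^\circ\cap S'^\circ|$. Put $r=\lfloor1/(16q)\rfloor$, so that $r\ge1/(32q)$. Given $A$, call a path $S$ *heavy* if $\rho(S^\circ)\ge r/2$.

**Lemma 3.** *The expected number of heavy strands of $\omega$ is at least $3m/4$. Moreover,*
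$$
\mathbb E\sum_{S,S'}\nu(S)\nu(S')\,W(S,S')^2\le\varepsilon\,\frac m{q^2},\qquad\text{where }\ \varepsilon=q+\frac{8C_1}{\log(1/\lambda)}. \tag{10}
$$

*Proof.* List $\mathcal O$ as $u_1,u_2,\dots$ in the order of $\omega$. A strand with $|S^\circ\cap\omega'|<r$ can end at $u_i$ only if $u_i$ is marked and, in addition, either $i\le r$ or one of $u_{i-1},\dots,u_{i-r}$ is marked. By (Q1), the expected number of such strands is at most
$$
qr+q^2r\,\mathbb E|\mathcal O|=qr(1+m)\le m/8.
$$
Given $(A,\omega)$, the variable $|S^\circ\cap\omega'|$ has mean $\rho(S^\circ)$, by (Q2). If $S$ is not heavy, Markov's inequality shows that this variable is less than $r$ with probability at least $1/2$. So the expected number of strands that are not heavy is at most $m/4$.

By (Q2), the left side of (10) is the expected number of ordered pairs $(u,v)\in\mathcal O^2$ which lie in the interior of one strand of $\omega$ and in the interior of one strand of $\omega'$. The pairs with $u=v$ contribute at most $m/q$.

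For $u\ne v$, condition on the two paths. Let $n_{uv}$ be the number of points of $\mathcal O$ that lie strictly between $u$ and $v$ on at least one of them. The pair $(u,v)$ is counted only if none of these points is marked, which has probability $(1-q)^{n_{uv}}$. The pair $\{u,v\}$ is counted by $N_2$ with probability exactly $q^2(1-q)^{n_{uv}}$. Hence the pairs with $u\ne v$ contribute at most $2q^{-2}\mathbb EN_2$, and (10) follows from Lemma 2. ∎

### 7.4. Fourth step: the use of self-avoidance

Given $A$, and independently of the paths, draw $t$ uniformly from $[0,1]$. Form a set $\Pi\subset A$ by including each mark independently with probability $t$. Reveal the strands indexed by $\Pi$, and let
$$
\pi(S)=\mathbf 1[S^+\notin\Pi]\ \mathbb Q\big(S\text{ is a strand of }\omega\ \big|\ A,\Pi,(S_y)_{y\in\Pi}\big).
$$
Put $C_2=C_1+1$ and $R=e^{8C_2}$. We apply the two inequalities of the Appendix to the family $(S_y)_{y\in A}$, conditionally on $A$.

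Take distinct marks $y,y'\notin\Pi$. Given the revealed data, the joint law of $(S_y,S_{y'})$ is supported on $\{W=0\}$. Suppose the product of its marginals gives probability $\alpha$ to $\{W>0\}$. Then the relative entropy of the joint law with respect to that product is at least $-\log(1-\alpha)\ge\alpha$. Summing with (A.2), and bounding each term with $y=y'$ by one, we get
$$
\mathbb E\sum_{S,S'}\pi(S)\pi(S')\,\mathbf 1[W(S,S')>0]\le\mathcal C+m\le C_2m. \tag{11}
$$

By (A.1),
$$
\mathbb E\sum_S\pi(S)\log\frac{\pi(S)}{\nu(S)}\le\mathcal C.
$$
Each term is at least $\pi(S)-\nu(S)\ge-\nu(S)$, and $\nu$ has total mass $|A|$. It follows that
$$
\mathbb E\sum_S\pi(S)\,\mathbf 1[\pi(S)>R\,\nu(S)]\le\frac{\mathcal C+m}{\log R}\le\frac m8. \tag{12}
$$

Let $\hat\pi$ be the restriction of $\pi$ to the heavy paths with $\pi(S)\le R\nu(S)$. Each mark lies outside $\Pi$ with probability $1/2$. By Lemma 3 and (12), the expected mass of $\hat\pi$ is at least $3m/8-m/8=m/4$.

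Define $\hat\rho(u)=\sum_S\hat\pi(S)\mathbf 1[u\in S^\circ]$. Since $\hat\pi$ is carried by heavy paths,
$$
\mathbb E\langle\hat\rho,\rho\rangle\ge\frac r2\cdot\frac m4\ge\frac m{2^8q}.
$$
Cauchy–Schwarz and (5) now give
$$
\mathbb E\sum_{S,S'}\hat\pi(S)\hat\pi(S')\,W(S,S')=\mathbb E\|\hat\rho\|^2\ge2^{-17}\,\frac mq. \tag{13}
$$

On the other hand, apply Cauchy–Schwarz to the product $W=\mathbf 1[W>0]\cdot W$. We bound the first factor by (11), using $\hat\pi\le\pi$, and the second by (10), using $\hat\pi\le R\nu$. The square of the left side of (13) is then at most $C_2m\cdot R^2\varepsilon m/q^2$. Hence
$$
2^{-34}\le C_2R^2\Big(q+\frac{8C_1}{\log(1/\lambda)}\Big).
$$
The constants $C_1$, $C_2$ and $R$ depend only on $B$ and $M$. This inequality is therefore false once $\lambda$ is small enough in terms of $B$ and $M$. For such $\lambda$ we have $m<1$ and $Z\le e^2$, which proves Theorem 3. ∎

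## 8. Verification of the hypotheses

For a path $\gamma$, let $\gamma[0,j]$ denote its first $j$ steps. If $V\ge0$ and $\mathcal BV\le2BV$, then
$$
\sum_je^{-V(\gamma[0,j])}\,\mathcal BV(\gamma_j)\le2B\sum_je^{-V(\gamma[0,j])}\,V(\gamma_j)\le2B. \tag{14}
$$
The last step telescopes the inequality $ve^{-s-v}\le e^{-s}-e^{-s-v}$.

### 8.1. The case of uniform paths

Take $w(S)=z_c^{|S|}$. Then (H1) is clear, and (H2) is the bubble condition.

Let $z<z_c$ and $\chi(z)=\sum_lc_lz^l$. We use the gluing argument of [2]; see also [3], Lemma 1.5.2. Let $S$ be a path from $x$ to $y$, and let $\eta$ be any path from $y$. Let $u$ be the first vertex of $S$ that lies on $\eta$. Following $S$ up to $u$ and then $\eta$ from $u$ gives a path $\gamma$. The pair $(S,\eta)$ is determined by $\gamma$, the vertex $u\in\gamma$, and two paths between $u$ and $y$. By transitivity, the sum of $z^{|\eta|}$ over $\eta$ is $\chi(z)$ for every $y$. So for all functions $V,h\ge0$,
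$$
\chi(z)\sum_{S^-=x}z^{|S|}e^{-V(S)}h(S^+)\le\sum_{\gamma^-=x}z^{|\gamma|}\sum_{j=0}^{|\gamma|}e^{-V(\gamma[0,j])}\,\mathcal Bh(\gamma_j). \tag{15}
$$
Take $h=V$ as in (H3). By (14), the right side is at most $2B\chi(z)$. Dividing by $\chi(z)$ and letting $z\uparrow z_c$ gives (H3) with constant $2B$.

For (H4) we need a known bound on $c_l$ [15], whose short proof we recall. With $V=0$ and $h=1$, inequality (15) reads $\chi^2\le B\,(z\chi)'$. Integrating from $z$ to $z_c$ gives $\chi(z)\le B/(1-z/z_c)$. For $l\geq 1$, the choice $z=z_c\,l/(l+1)$ yields
$$
\sum_{j=0}^lc_jz_c^j\le eB(l+1).
$$
Submultiplicativity gives $(c_lz_c^l)^{1/2}\le\frac12(c_jz_c^j+c_{l-j}z_c^{l-j})$. Averaging over $j$, we obtain $c_lz_c^l\le e^2B^2$.

A uniform path of length $l\ge|S|$ therefore begins with $S$ with probability at most
$$
c_{l-|S|}/c_l\le e^2B^2z_c^{|S|}.
$$
All four hypotheses hold with $M=e^2B^2$, and Theorem 1 follows. ∎

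### 8.2. The case of loop-erased paths

For $S=(x_0,\dots,x_l)$, define
$$
w(S)=\sqrt{d_{x_0}/d_{x_l}}\ \sum_{t\ge0}P_{x_0}\big(\mathrm{LE}(X[0,t])=S\big).
$$
Then $G(x,y)=\sqrt{d_x/d_y}\,g(x,y)$, and by reversibility $G(x,y)^2=g(x,y)g(y,x)$. So (H2) holds with $B=\Delta B_0$.

Let $g_j$ be the Green function of the walk killed on $\{x_0,\dots,x_{j-1}\}$. The standard loop decomposition ([17], Secs. 9.3 and 9.5) gives
$$
w(S)=\prod_{j=1}^l(d_{x_{j-1}}d_{x_j})^{-1/2}\ \prod_{j=0}^lg_j(x_j,x_j),
$$
where the second product does not depend on the order in which the vertices are listed. Thus $w$ is reversal invariant. Each factor $g_j(x_j,x_j)$ is at least one, and it can only grow when the killing set shrinks. This proves (H1).

If $\mathrm{LE}(X)$ begins with $S$, then $\mathrm{LE}(X[0,t])=S$ at the time $t$ of the last visit to $S^+$. This gives (H4) with constant $\sqrt\Delta$.

For (H3), start $X$ at $x$ and let $\gamma=\mathrm{LE}(X)$. Let $\tau_j$ be the time of the last visit to $\gamma_j$, with $\tau_{-1}=-1$. For $\tau_{j-1}<t\le\tau_j$, the path $\mathrm{LE}(X[0,t])$ begins with $\gamma[0,j]$.

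Given $\gamma[0,j]$, the piece $X[\tau_{j-1}+1,\tau_j]$ is a closed walk at $\gamma_j$ avoiding $\gamma_0,\dots,\gamma_{j-1}$. By the Markov property, it is chosen with probability proportional to its random walk weight. With $g_j$ now killed on these vertices, its expected number of visits to $y$ is
$$
\frac{g_j(\gamma_j,y)\,g_j(y,\gamma_j)}{g_j(\gamma_j,\gamma_j)}\le G(\gamma_j,y)^2.
$$
Using (14), we get
$$
E_x\sum_{t\ge0}e^{-V(\mathrm{LE}(X[0,t]))}\,V(X_t)\le E_x\sum_{j\ge0}e^{-V(\gamma[0,j])}\,\mathcal BV(\gamma_j)\le2B.
$$
So all four hypotheses hold with $M=2B\sqrt\Delta$, and Theorem 2 follows. ∎

## 9. The Nishimori line

The rate $a$ has a rigorous meaning for the spin glass of [1], through the second moment argument of [18, 19].

Let $\Gamma$ and $a$ be as in Theorem 1 or 2. Let the couplings $J_b$ be independent with a common law satisfying the Nishimori condition $d\mu(-J)=e^{-2\beta J}d\mu(J)$. Then
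$$
F:=\int\tanh(\beta J)\,d\mu=\int\tanh^2(\beta J)\,d\mu.
$$
Let $\langle\cdot\rangle_\Lambda$ be the Gibbs state in a finite set $\Lambda\ni o$ with plus boundary condition, and let a bar denote the average over the disorder. We claim that, for every $\Lambda$,
$$
F\ge e^{-a}\quad\Longrightarrow\quad\overline{\langle\sigma_o\rangle_\Lambda}\ \ge e^{-2}.
$$

Take independent uniform signs $\tau_u$ in $\Lambda$, put $\tau_u=1$ outside, and let $\tilde J_{uv}=\tau_u\tau_vJ_{uv}$. The law of $\tau$ given $\tilde J$ is the Gibbs state with couplings $\tilde J$. It follows that $\overline{\langle\sigma_o\rangle_\Lambda}$ equals the mean square of the conditional expectation of $\tau_o$ given $\tilde J$.

Take a random path of length at least $|\Lambda|$, stopped at its first vertex outside $\Lambda$. Let $Y$ be the average, over this path, of the product of $\tanh(\beta\tilde J_b)/F$ along its bonds. Then $\tau_oY$ has mean one, and by (4) the mean of $Y^2$ is at most $\mathsf E\,F^{-|\mathcal O|}\le e^2$. Since $Y$ is a function of $\tilde J$, Cauchy–Schwarz proves the claim.

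## 10. Conclusions

On a transitive graph, the bubble condition bounds not only the mean overlap of two uniform self-avoiding paths but also an exponential moment. Infinite dimensionality in the broad sense therefore requires neither a tree-like structure nor exponential growth of the volume, and five Euclidean dimensions are enough. The same mechanism works for loop-erased walks on bounded degree graphs with $B_0<\infty$.

We have not proved that the bubble condition is necessary, and our results do not cover $\mathbb Z^3$ or $\mathbb Z^4$. The rate $a$ given by the proof is explicit but very small, and its true dependence on the bubble is open. Finally, nothing above shows that the mapping of [1] is exact on the new examples: Sec. 9 gives only a bound on the ferromagnetic threshold along the Nishimori line.
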